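\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{alemma}{Lemma}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ri}{{\rm ri}\,}
\newcommand{\tr}{{\rm tr}\,}

\title{Semidefinite reformulations do not preserve the locally upper Lipschitz property of Ky Fan $k$-norm KKT systems}
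\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Ky Fan $k$-norm cone of $m\times n$ matrices is a projection of a small spectrahedron. Perturbed KKT systems over this cone and over the semidefinite cone are locally upper Lipschitz under the same two conditions. We show that, for $2\le k\le m-2$, no semidefinite lift reduces the first theory to the second. Every lift of size less than $2^k\binom mk$ violates the second-order sufficient condition over almost every boundary point of the cone, whatever the problem data are. For the sum of the $k$ largest eigenvalues the threshold is exactly $\binom mk$. A lift of any size whose auxiliary variables are generically unique violates the strict Robinson's CQ instead. Hence every lift loses the locally upper Lipschitz property on an open set of proximal problems, all of which have it before lifting. We also prove that every semidefinite lift of the cone of sums of squares has, over every point, a fiber of dimension at least that of the Gram matrix lift.

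\bigskip
\noindent
{\bf AMS Subject Classifications (2020): 90C31, 90C22, 90C23, 14P10}
\end{abstract}

\section{Introduction}\label{sec1}

Fix integers $1\le k\le m\le n$ and put $\mathbb{X}:=\R\times\R^{m\times n}$. Let $g(X):=\sigma_1(X)+\cdots+\sigma_k(X)$ be the Ky Fan $k$-norm and $K:=\{(t,X)\in\mathbb{X}\ |\ g(X)\le t\}$ its epigraph. For $C^2$ mappings $f$, $h$ and $G$ on a Euclidean space, consider the matrix conic problem
\begin{equation}\label{P}
 \min_z\big\{f(z):\ h(z)=0,\ G(z)\in K\big\}.
\end{equation}
Its simplest instance is the proximal problem associated with a matrix $B\in\R^{m\times n}$:
\begin{equation}\label{prox}
 \min_{(t,X)\in\mathbb{X}}\Big\{\frac12\|X-B\|^2+t:\ (t,X)\in K\Big\}.
\end{equation}
For $\delta=(\delta_f,\delta_h,\delta_G)$, let $\cJ(\delta)$ be the set of solutions $(z,\lambda,y)$ of the perturbed KKT system
\begin{equation}\label{KKT}
 \nabla f(z)+h'(z)^*\lambda+G'(z)^*y=\delta_f,\quad h(z)=\delta_h,\quad y\in\cN_K(G(z)-\delta_G).
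\end{equation}
Liu and Pan \cite{LP} proved that $\cJ$ is locally upper Lipschitz (isolated calm) at the origin for a KKT point that satisfies the second-order sufficient condition (SOSC) and the strict Robinson's constraint qualification (SRCQ). The same statement had been obtained for nonlinear semidefinite programming (SDP) in \cite{ZZ,HSZ}.

\medskip

The cone $K$ has semidefinite lifts. That is, it is the projection of a set
\begin{equation}\label{Q}
 Q=\big\{(x,u)\ |\ \cE(x,u)=0,\ \cA(x,u)\succeq0\big\}
\end{equation}
with affine $\cE$ and $\cA$. Each lift turns \eqref{P} into the nonlinear SDP problem
\begin{equation}\label{PQ}
 \min_{z,u}\big\{f(z):\ h(z)=0,\ \cE(G(z),u)=0,\ \cA(G(z),u)\succeq0\big\}.
\end{equation}
We denote by $\cJ_Q$ the solution mapping of the canonically perturbed KKT system of \eqref{PQ}. Can $Q$ be chosen so that $\cJ_Q$ is locally upper Lipschitz whenever $\cJ$ is? If so, a stable instance of \eqref{P} could always be treated as a stable SDP problem, and the direct approach to matrix cones initiated in \cite{DST} would not be needed for this purpose. The usual lift (see \cite{Ali}) is
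\begin{equation}\label{std}
 ks+\tr Z\le t,\quad Z\succeq0,\quad Z+sI\succeq\mathcal{B}(X):=\begin{bmatrix}0&X\\X^{\T}&0\end{bmatrix}.
\end{equation}
It fails the test, since at $t=g(X)$ the variable $s$ may take any value in $[\sigma_{k+1}(X),\sigma_k(X)]$. This one free parameter looks like an accident of modelling.

\medskip

Our main result, Theorem \ref{main}, shows that it is not. Let $2\le k\le m-2$. If the auxiliary variables of a lift are unique over a set of boundary points of positive measure, however small, then the lift has size at least $2^k\binom mk$. If they are unique over a dense set, then the multipliers cease to be unique, regardless of the size. So every lift fails on an open set of instances of \eqref{prox}. The size bound rests on a rigidity property of $K$: unique auxiliary variables must be locally affine functions of $(t,X)$, and can therefore be eliminated. In Theorem \ref{sos} we answer the same question for sum-of-squares relaxations. Their standard SDP form is known to be degenerate (see the discussion in \cite{KJY}), and we show that no lift has smaller fibers.

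\medskip

The theorem of \cite{LP} has been extended to a characterization for $C^2$-cone reducible sets by Ding, Sun and Zhang \cite{DSZ}, and the stability theory has been carried over to parabolically regular sets in \cite{MMS}. These works study a given formulation. The theory of lifts \cite{FGPST}, on the other hand, compares formulations mainly by their size, and \eqref{std} has linear size. The closest earlier result that we know is due to Kaibel and Walter \cite{KW}. They showed that a simple (nondegenerate) polytope projecting onto the hypersimplex has at least $\binom mk$ facets. Their argument is combinatorial, concerns linear programs, and uses nondegeneracy throughout the polytope. Ours concerns semidefinite lifts and needs uniqueness only on a set of positive measure, an assumption under which the polyhedral statement is false (Remark \ref{rem}(b)). Bounding the size of a lift by the degree of an algebraic boundary is a known device \cite{HV,FS}. For sums of squares, Averkov \cite{Ave} proved that the order of the Gram matrix is optimal. Like him we use kernels attached to point evaluations, but we bound the dimensions of the fibers.

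\medskip

The following notation is used below.
\begin{itemize}
\item $\mathbb{S}^m$ is the space of real symmetric matrices of order $m$. The set of $m\times k$ matrices with orthonormal columns is $\mathbb{O}^{m\times k}$, and $\mathbb{O}^m:=\mathbb{O}^{m\times m}$. Singular values $\sigma_i$ and eigenvalues $\lambda_i$ are nonincreasing. Matrix spaces carry the trace inner product.
\item For a convex set $F$, we write $\ri F$ for its relative interior, $\dim F$ for the dimension of its affine hull and $\cN_F$ for its normal cone mapping. The negative polar of a cone $C$ is $C^\circ$.
\item $e$ is the vector of ones and $e_i$ is the $i$th unit vector. The words ``null'' and ``almost every'' refer to Lebesgue measure.
\end{itemize}

\section{Preliminaries}\label{sec2}

\begin{definition}\label{defLUL}
A multifunction $\mathcal{S}$ is locally upper Lipschitz at $0$ for $\overline w\in\mathcal{S}(0)$ if there is $\kappa\ge0$ such that $\|w-\overline w\|\le\kappa\|\delta\|$ for all $(\delta,w)\in{\rm gph}\,\mathcal{S}$ near $(0,\overline w)$.
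\end{definition}

In particular $\overline w$ must be isolated in $\mathcal{S}(0)$. By a spectrahedron of size $N$ we mean a set described by affine equations and by linear matrix inequalities whose orders add up to $N$. We collect these inequalities in one block diagonal inequality. Its multipliers have the same block structure.

\begin{definition}\label{deflift}
Let $C$ be a convex cone in a Euclidean space $\mathbb{E}$. A lift of $C$ of size $N$ is a spectrahedron $Q\subseteq\mathbb{E}\times\R^q$ of size $N$, described as in \eqref{Q}, whose projection onto $\mathbb{E}$ is $C$. Its fibers and its multiplier sets are
\begin{align*}
 \cU(x)&:=\{u\ |\ (x,u)\in Q\},\\
 \Lambda(y)&:=\big\{(\mu,S)\ |\ S\succeq0,\ \langle\mu,\cE(x,u)\rangle+\langle S,\cA(x,u)\rangle=-\langle y,x\rangle\ \ \forall(x,u)\in\mathbb{E}\times\R^q\big\}.
\end{align*}
\end{definition}

No bound is imposed on $q$ or on the number of equations. Both $\cU$ and $\Lambda$ have convex graphs. They do not depend on $f$, $h$ or $G$, and they determine the KKT points of \eqref{PQ}.

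\begin{lemma}\label{lemKKT}
Let $Q$ be a lift of $K$. Then $(z,u,\lambda,\mu,S)$ is a KKT point of \eqref{PQ} if and only if there is $y$ with $(z,\lambda,y)\in\cJ(0)$, $u\in\cU(G(z))$ and $(\mu,S)\in\Lambda(y)$. At such a point the SOSC fails if $\cU(G(z))$ is not a singleton, and the SRCQ fails if $\Lambda(y)$ is not a singleton. In either case $\cJ_Q$ is not locally upper Lipschitz at the origin for this point.
\end{lemma}
\begin{proof}
Put $\ell:=\langle\mu,\cE\rangle+\langle S,\cA\rangle$ with $S\succeq0$. The Lagrange function of \eqref{PQ} is $f(z)+\langle\lambda,h(z)\rangle-\ell(G(z),u)$. Stationarity in $u$ says that $\ell(x,u)\equiv\gamma-\langle y,x\rangle$ for some $y$ and $\gamma$. The function $\ell$ is nonnegative on $Q$, and complementarity says that it vanishes at $(G(z),u)$. Thus $y\in\cN_K(G(z))$. Since $K$ is a cone, $\gamma=\langle y,G(z)\rangle=0$. Stationarity in $z$ is now the first equation of \eqref{KKT} with $\delta_f=0$. The converse follows by substitution.

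The SOSC makes $(z,u)$ a strict local minimizer, and the SRCQ makes the multiplier unique \cite{BS}. Since $\cU(G(z))\times\Lambda(y)$ is convex, it has no isolated point unless it is a singleton. This gives the remaining assertions.
\end{proof}

The proof applies to any closed convex cone in place of $K$. The next lemma spreads uniqueness from one point to a whole face.

\begin{lemma}\label{lemface}
Let $\mathcal{S}$ be a multifunction with convex graph, let $F\subseteq{\rm dom}\,\mathcal{S}$ be convex and let $x_0\in\ri F$. Then $\dim\mathcal{S}(x)\le\dim\mathcal{S}(x_0)$ for all $x\in F$. If $\mathcal{S}(x_0)$ is a singleton, then $\mathcal{S}$ is single-valued and affine on $F$.
\end{lemma}
\begin{proof}
Write $x_0=\tau x+(1-\tau)x'$ with $x'\in F$ and $0<\tau<1$. Then $\tau\mathcal{S}(x)+(1-\tau)\mathcal{S}(x')\subseteq\mathcal{S}(x_0)$, which gives the inequality. A single-valued mapping with convex graph is affine.
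\end{proof}

\begin{lemma}\label{lemdual}
Let $Q$ be a lift of $C$ of size $N$. If $\Lambda(\overline y)$ is a singleton for some $\overline y$, then ${\rm dom}\,\Lambda=C^\circ$, and ${\rm gph}\,\Lambda$ is a lift of $C^\circ$ of size $N$.
\end{lemma}
\begin{proof}
From $\Lambda(\overline y)+\Lambda(0)\subseteq\Lambda(\overline y)$ we get $\Lambda(0)=\{0\}$. Suppose that $\cA$ is positive definite at no point of $Q$. By separation there is a nonzero $S\succeq0$ with $\langle S,\cA\rangle\le0$ on the affine set $\{\cE=0\}$. This affine function is then constant on that set, and the constant is zero because $Q\ne\emptyset$. So $(\mu,S)\in\Lambda(0)$ for some $\mu$, a contradiction. Thus Slater's condition holds. For $y\in C^\circ$ we have $\max_Q\langle y,x\rangle=0$, and strong duality gives $\Lambda(y)\neq\emptyset$. Conversely, evaluating the identity that defines $\Lambda(y)$ on $Q$ gives $y\in C^\circ$. Finally, this identity is a system of linear equations in $(y,\mu,S)$, and the only other constraint is $S\succeq0$.
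\end{proof}

The following fact is standard; see, e.g., \cite{HV}.

\begin{lemma}\label{lemdet}
Let $D$ be a spectrahedron of size $N$ with nonempty interior. Then some polynomial of degree at most $N$ is positive on the interior of $D$ and vanishes on its boundary.
\end{lemma}
\begin{proof}
The affine equations hold identically, so $D=\{x\ |\ M(x)\succeq0\}$ with $M$ affine. If $M(x_0)\xi=0$ at an interior point $x_0$, then the affine function $\xi^{\T}M(x)\xi$ has the local minimum $0$ and hence vanishes identically. So $M(x)\xi=0$ on $D$, and then for all $x$. Thus all interior points share one kernel. The determinant of the restriction of $M(x)$ to its orthogonal complement has the required properties.
\end{proof}

We use three facts of semialgebraic geometry \cite{BCR}. Sets and mappings defined by first-order formulas from semialgebraic data are semialgebraic. A semialgebraic subset of a Nash manifold with empty interior is nowhere dense and null. A semialgebraic mapping on a Nash manifold is analytic on a dense open subset. We also use that the orbit mappings of a transitive action of a compact Lie group are open.

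\medskip

We now describe the faces of $K$ that are needed. Let
\[
 \cP:=\{UV^{\T}\ |\ U\in\mathbb{O}^{m\times k},\ V\in\mathbb{O}^{n\times k}\}.
\]
The group $\mathbb{O}^m\times\mathbb{O}^n$ acts transitively on $\cP$. By Ky Fan's principle, $g(X)=\max_{Y\in\cP}\langle Y,X\rangle$, so $\partial g(X)$ is the convex hull of the maximizers. For $Y=UV^{\T}\in\cP$ put
\begin{align*}
 C_Y&:=\big\{UAV^{\T}+Z\ |\ A\in\mathbb{S}^k,\ U^{\T}Z=0,\ ZV=0,\ A\succeq\sigma_1(Z)I\big\},\\
 \Gamma_Y&:=\{(U\xi,V\xi)\ |\ \xi\in\R^k\}\subseteq\R^m\times\R^n.
\end{align*}
The set $C_Y$ is a convex cone on which $g=\langle Y,\cdot\rangle$. Its relative interior is given by $A\succ\sigma_1(Z)I$. Its linear span is generated by the matrices
\begin{equation}\label{span}
 ab^{\T}\ \ {\rm with}\ (a,b)\in\Gamma_Y,\qquad ab^{\T}\ \ {\rm with}\ a\in\ker Y^{\T},\ b\in\ker Y.
\end{equation}
Those of the first kind belong to $C_Y$. The set $\Omega:=\{X\ |\ \sigma_k(X)>\sigma_{k+1}(X)\}$ is open and has null complement. Each $X\in\Omega$ lies in $\ri C_{Y(X)}$, where $Y(X)$ is formed from the first $k$ pairs of singular vectors of $X$. The mapping $Y(\cdot)\!:\Omega\to\cP$ is analytic, onto and equivariant.

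Finally, problem \eqref{prox} is stable for every $B$.

\begin{lemma}\label{lemprox}
For problem \eqref{prox}, the mapping $\cJ$ is single-valued and Lipschitz continuous near the origin. If $B=X+Y$ with $Y\in\partial g(X)$, then the KKT point is $z=(g(X),X)$, $y=(-1,Y)$.
\end{lemma}
\begin{proof}
Write $\delta_f=(1-\rho,\Delta_1)$ with $\rho>0$, and $\delta_G=(\tau,\Delta_2)$. System \eqref{KKT} is equivalent to
\[
 X=\Delta_2+\rho\,{\rm prox}_g\big((B+\Delta_1-\Delta_2)/\rho\big),\quad t=\tau+g(X-\Delta_2),\quad y=(-\rho,B+\Delta_1-X),
\]
where ${\rm prox}_g=(I+\partial g)^{-1}$ is single-valued and nonexpansive.
\end{proof}

\section{Main results}\label{sec3}

For a lift $Q$ of $K$, define the semialgebraic sets
\[
 \Omega_Q:=\{X\ |\ \cU(g(X),X)\ \mbox{is a singleton}\},\qquad \cP_Q:=\{Y\in\cP\ |\ C_Y\subseteq\Omega_Q\}.
\]
Since $g$ is linear on each $C_Y$, Lemma \ref{lemface} shows that
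\begin{equation}\label{equiv}
 X\in\Omega_Q\ \Longleftrightarrow\ Y(X)\in\cP_Q\qquad\forall X\in\Omega.
\end{equation}
We begin with the rigidity property announced above. Its proof is given in Appendix B.

\begin{proposition}\label{rigid}
Let $2\le k\le m-2$, and let $Q$ be a lift of $K$ such that $\Omega_Q$ has nonempty interior. Then there are an affine mapping $\mathcal{L}\!:\mathbb{X}\to\R^q$ and a nonempty open set $\cO\subseteq\cP$ such that
\[
 \cU(g(X),X)=\{\mathcal{L}(g(X),X)\}\qquad\forall X\in C_Y,\ Y\in\cO.
\]
\end{proposition}

The main theorem is as follows.

\begin{theorem}\label{main}
Let $2\le k\le m-2$, and let $Q$ be a lift of $K$ of size $N$.
\begin{itemize}
\item[{\bf(a)}] If $N<2^k\binom mk$, then $\Omega_Q$ is nowhere dense and null. For arbitrary $f,h,G$, the SOSC and the locally upper Lipschitz property of $\cJ_Q$ fail at every KKT point of \eqref{PQ} with $G(z)=(g(X),X)$ and $X\notin\Omega_Q$.

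\item[{\bf(b)}] Suppose that $\Omega_Q$ is dense. If $\sigma_{k-1}(\overline X)=\sigma_{k+2}(\overline X)$ and $\overline y\in\ri\cN_K(g(\overline X),\overline X)$, then $\Lambda(\overline y)$ is not a singleton. For arbitrary $f,h,G$, the SRCQ and the locally upper Lipschitz property of $\cJ_Q$ fail at every KKT point of \eqref{PQ} with $(\mu,S)\in\Lambda(\overline y)$.

\item[{\bf(c)}] Whatever $N$ is, there is a nonempty open set of matrices $B$ for which the mapping $\cJ_Q$ of problem \eqref{prox} is not locally upper Lipschitz at the origin for any KKT point. If $N<2^k\binom mk$, this failure occurs for almost every $B$ with $\sigma_k(B)-\sigma_{k+1}(B)>1$.
\end{itemize}
\end{theorem}
\begin{proof}
In (a) and (b), the assertions about \eqref{PQ} follow from Lemma \ref{lemKKT}.

\medskip\noindent
{\bf(a)} Suppose that $\Omega_Q$ has nonempty interior. We show that $N\ge2^k\binom mk$. Take $\mathcal{L}$ and $\cO$ from Proposition \ref{rigid} and set
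\[
 D:=\{x\in\mathbb{X}\ |\ (x,\mathcal{L}(x))\in Q\},\qquad\Omega':=\{X\in\Omega\ |\ Y(X)\in\cO\}.
\]
Then $D$ is a spectrahedron of size $N$ contained in $K$. It contains the graph of $g$ over the nonempty open set $\Omega'$. The subgradient $Y(X)$ is not constant on $\Omega'$, so this graph lies in no hyperplane. Hence $D$ has nonempty interior. The graph lies in the boundary of $K$, and therefore in that of $D$. By Lemma \ref{lemdet} there is a nonzero polynomial $p$ of degree at most $N$ with $p(g(X),X)=0$ for all $X\in\Omega'$.

Near the singular value decomposition (SVD) of a matrix in $\Omega'$ with distinct positive singular values, this reads
\begin{equation}\label{ident}
 p\big(\xi_1+\cdots+\xi_k,\ U[{\rm Diag}(\xi)\ \ 0]V^{\T}\big)=0.
\end{equation}
By analyticity, \eqref{ident} holds for all $(U,V,\xi)$ in a connected component of $\mathbb{O}^m\times\mathbb{O}^n\times\R^m$. Changing the sign of $\xi_m$ together with that of the $m$th column of $U$, or of $V$, does not affect the left-hand side, because $k<m$. Thus \eqref{ident} holds on all four components. A signed permutation of $\xi$ can be absorbed in $U$ and $V$. So for every $X$ the polynomial $p(\cdot,X)$ vanishes at all the numbers
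\[
 \sum_{i\in J}\pm\sigma_i(X),\qquad J\subseteq\{1,\ldots,m\},\ |J|=k.
\]
For almost every $X$ these $2^k\binom mk$ numbers are distinct and $p(\cdot,X)\not\equiv0$. Hence $N\ge2^k\binom mk$.

\medskip\noindent
{\bf(b)} For $(U,V)\in\mathbb{O}^m\times\mathbb{O}^n$, $\xi\in[-1,1]^4$ and $1\le i<j\le4$, put
\begin{align*}
 X(\xi)&:=U[{\rm Diag}(2,\ldots,2,\ e+\xi,\ 0,\ldots,0)\ \ 0]V^{\T},\qquad x(\xi):=\big(g(X(\xi)),X(\xi)\big),\\
 Y_{ij}&:=U[{\rm Diag}(1,\ldots,1,\ e_i+e_j,\ 0,\ldots,0)\ \ 0]V^{\T}\in\cP.
\end{align*}
Here the leading block has $k-2$ entries and the middle block has four. We have
\begin{equation}\label{slack}
 g(X(\xi))-\langle Y_{ij},X(\xi)\rangle=\max_{i'<j'}(\xi_{i'}+\xi_{j'})-(\xi_i+\xi_j),
\end{equation}
and $X(\xi)\in C_{Y_{ij}}$ when this number is zero. Also, $x(e_1)+x(-e_1)=x(e_2)+x(-e_2)$. We claim that, for every $(U,V)$, there are points $w_1,w_2,w_3,w_4\in Q$ above $x(e_1),x(e_2),x(-e_1),x(-e_2)$, respectively, with
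\begin{equation}\label{para}
 w_1+w_3=w_2+w_4.
\end{equation}

Assume first that $Y_{13},Y_{23}\in\cP_Q$. On each of the convex sets $\{\xi\ |\ X(\xi)\in C_{Y_{13}}\}$ and $\{\xi\ |\ X(\xi)\in C_{Y_{23}}\}$, the fiber $\cU(x(\xi))$ is a single point $u(\xi)$, which is affine in $\xi$. The first set contains $e_1,e_3,0,-e_2,-e_4,e$, and the second contains $e_2,e_3,0,-e_1,-e_4,e$. Therefore
\begin{align*}
 u(e_1)+u(e_3)+u(0)&=u(-e_2)+u(-e_4)+u(e),\\
 u(e_2)+u(e_3)+u(0)&=u(-e_1)+u(-e_4)+u(e).
\end{align*}
Subtracting gives \eqref{para}. By \eqref{equiv} the semialgebraic set $\cP_Q$ is dense, so it contains a dense open subset of $\cP$. Hence the pairs $(U,V)$ just treated are dense. The closed convex set $Q$ has a singleton fiber, so it has no recession direction $(0,u)$ with $u\ne0$. Its fibers are thus uniformly bounded over bounded sets, and the claim follows for all $(U,V)$ by passing to a limit.

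Now take $(U,V)$ from an SVD of $\overline X$, and suppose that $\Lambda(\overline y)$ is a singleton. By Lemmas \ref{lemdual} and \ref{lemface}, $\Lambda$ is single-valued and affine on $\cN_K(g(\overline X),\overline X)$. Since $\sigma_{k-1}(\overline X)=\sigma_{k+2}(\overline X)$, this cone contains every $(-1,Y_{ij})$. Let $S_1,S_2,S_3,S_4\succeq0$ be the matrix parts of $\Lambda(-1,Y)$ for $Y=Y_{13},Y_{12},Y_{24},Y_{34}$, respectively, and let $A_i:=\cA(w_i)\succeq0$. From \eqref{para} and $Y_{13}+Y_{24}=Y_{12}+Y_{34}$ we get
\begin{equation}\label{two}
 A_1+A_3=A_2+A_4,\qquad S_1+S_3=S_2+S_4.
\end{equation}
By the definition of $\Lambda$, the numbers $\langle A_i,S_j\rangle$ are given by \eqref{slack}. They equal $0$ if $j\equiv i$ or $j\equiv i+1\pmod4$, and $1$ otherwise. In particular $A_iS_i=A_iS_{i+1}=0$. Multiply the second equation of \eqref{two} by $A_1$ on the left, and the first by $S_4$ on the right. This yields $A_1S_3=A_1S_4=A_2S_4$. Hence
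\[
 (A_1S_3)^2=A_1(S_3A_2)S_4=0.
\]
So $A_1S_3$ is nilpotent, which contradicts $\tr(A_1S_3)=1$.

\medskip\noindent
{\bf(c)} The mapping $X\mapsto X+Y(X)$ is a diffeomorphism from $\Omega$ onto $\{B\ |\ \sigma_k(B)-\sigma_{k+1}(B)>1\}$, with inverse $B\mapsto B-Y(B)$. By Lemmas \ref{lemprox} and \ref{lemKKT}, the locally upper Lipschitz property fails for every $B$ in the image of $\Omega\setminus\Omega_Q$. Together with (a), this proves the second assertion. It also proves the first one when $\Omega_Q$ is not dense.

Suppose that $\Omega_Q$ is dense. Put $s(B):=\big(\sum_{i=1}^m\sigma_i(B)-k\big)/m$, and consider the nonempty open set of all $B$ with
\[
 0<s(B)<\sigma_m(B)\quad{\rm and}\quad\sigma_1(B)<s(B)+1.
\]
The polar decomposition of such a $B$ is $B=(sI+P)W$, where $s=s(B)$, $WW^{\T}=I$, $0\prec P\prec I$ and $\tr P=k$. The maximizers of $\langle\cdot,sW\rangle$ over $\cP$ are the matrices $\Pi W$ with $\Pi$ an orthogonal projector of rank $k$. So
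\[
 \partial g(sW)=\{P'W\ |\ 0\preceq P'\preceq I,\ \tr P'=k\},
\]
and $PW$ is a relative interior point of this set. By Lemma \ref{lemprox}, the KKT point has $\overline X=sW$ and $\overline y=(-1,PW)\in\ri\cN_K(g(\overline X),\overline X)$. Part (b) now applies.
\end{proof}

For eigenvalue sums the same method gives the exact threshold. By duality, it also shows that small lifts of the polar cones violate the SRCQ. Let $\widehat g(X):=\lambda_1(X)+\cdots+\lambda_k(X)$ for $X\in\mathbb{S}^m$, and let $\widehat K$ be the epigraph of $\widehat g$. The cone $\widehat K^\circ$ is generated by the pairs $(-1,\Pi)$ with $\Pi$ an orthogonal projector of rank $k$.

\begin{corollary}\label{cor}
Let $2\le k\le m-2$.
\begin{itemize}
\item[{\bf(a)}] The least size of a lift of $\widehat K$ for which $\cU(\widehat g(X),X)$ is a singleton on a set of positive measure is exactly $\binom mk$.
\item[{\bf(b)}] For every lift of $K^\circ$ of size less than $2^k\binom mk$, the set of $X$ for which $\Lambda(g(X),X)$ is a singleton is null. The same holds for $\widehat K^\circ$ and $\widehat g$ with the bound $\binom mk$.
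\end{itemize}
\end{corollary}
\begin{proof}
{\bf(a)} Proposition \ref{rigid} holds for $\widehat K$, with $\cP$ replaced by the projectors of rank $k$; see the end of Appendix B. As in the proof of Theorem \ref{main}(a), we get a nonzero polynomial $p$ of degree at most $N$ with $p(\xi_1+\cdots+\xi_k,U{\rm Diag}(\xi)U^{\T})=0$ for all $U\in\mathbb{O}^m$ and $\xi\in\R^m$. So $p(\cdot,X)$ vanishes at all sums of $k$ eigenvalues of $X$, and $N\ge\binom mk$. Conversely, these sums are the eigenvalues of the additive compound matrix $X^{[k]}$, which has order $\binom mk$ and is linear in $X$. Thus $tI\succeq X^{[k]}$ describes $\widehat K$ with no auxiliary variables, as is well known \cite{SSS}.

\medskip\noindent
{\bf(b)} If some multiplier set is a singleton, then ${\rm gph}\,\Lambda$ is a lift of $K$ (or of $\widehat K$) of the same size, by Lemma \ref{lemdual}. Apply Theorem \ref{main}(a) (or part (a)) to this lift.
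\end{proof}

\begin{remark}\label{rem}
{\bf(a)} The inequality $tI\succeq\mathcal{B}(X)^{[k]}$ describes $K$ with size $\binom{m+n}k$. Hence, for $n=O(m)$, the bound in Theorem \ref{main}(a) is optimal up to a factor $2^{O(k)}$. For $k=1$ this description is already small. For $k=m$ and $k=m-1$ the bound is false in general. Indeed, the usual lift of the nuclear norm has size $m+n$ and singleton boundary fibers. If $k=m-1=n-1$, then $g=(g_++g_-)/2$, where $g_\pm$ are the support functions of the two components of $\mathbb{O}^m$. Their epigraphs are spectrahedra of size $2^{m-1}$ by \cite{SPW}. So $g_\pm(X)\le t\pm u$ is a lift of size $2^m$ with singleton boundary fibers.

\medskip\noindent
{\bf(b)} Corollary \ref{cor}(a) has no counterpart for diagonal matrices. By the duality theorem for bipartite matchings, the sum of the $k$ largest entries of $x\in\R^m$ is at most $t$ if and only if some $u\in\R^m_+$ satisfies
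\[
 \sum_{i=1}^kx_i+\sum_{i=1}^mu_i\le t,\qquad x_j-x_i\le u_i+u_j\quad(i\le k<j).
\]
This lift has size $O(m^2)$. Its boundary fiber is $\{0\}$ whenever the first $k$ entries of $x$ are the largest.

\medskip\noindent
{\bf(c)} The contradiction drawn from \eqref{two} is a version of a known fact: the correlations of Popescu and Rohrlich \cite{PR} have no quantum realization, by Tsirelson's bound \cite{Tsi}.

\medskip\noindent
{\bf(d)} Theorem \ref{main} also excludes every property that implies isolatedness of the KKT point, such as strong regularity. It does not exclude error bounds relative to a nonisolated solution set, or linear convergence of algorithms under other hypotheses, as in \cite{KJY}.
\end{remark}

We turn to sums of squares, for which size buys nothing at all. Let $\mathbb{P}_d$ be the space of real polynomials of degree at most $d$ in $r$ variables, and put $\nu:=\dim\mathbb{P}_d=\binom{r+d}r$. For a subspace $V\subseteq\mathbb{P}_d$, let $\Sigma(V)$ be the cone of sums of squares of elements of $V$. With ${\bf v}$ the vector of monomials in $\mathbb{P}_d$, the fibers of the standard lift of $\Sigma(\mathbb{P}_d)$ are
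\[
 {\rm Gram}(p):=\{M\in\mathbb{S}^\nu\ |\ M\succeq0,\ {\bf v}^{\T}M{\bf v}=p\}.
\]
The assumptions of the next theorem cover $\Sigma(\mathbb{P}_d)$ itself, as well as the truncated quadratic modules used to minimize a polynomial over a set with interior points.

\begin{theorem}\label{sos}
Let $T\subseteq\R^r$ have nonempty interior. Let $C\subseteq\mathbb{P}_{2d}$ be a convex cone that contains $\Sigma(\mathbb{P}_d)$ and whose elements are nonnegative on $T$. Let $Q$ be a lift of $C$ of any size.
\begin{itemize}
\item[{\bf(a)}] $\dim\cU(p)\ge\dim{\rm Gram}(p)$ for every $p\in\Sigma(\mathbb{P}_d)$.
\item[{\bf(b)}] Suppose that $C$ is closed. For almost every $f\in\mathbb{P}_{2d}$, if the relaxation is exact in the sense that $f-f(a)\in C$ for some $a\in T$, then the solution set of $\max\{\gamma:(f-\gamma,u)\in Q\}$ has dimension at least
\begin{equation}\label{dimsos}
 \binom\nu2-\binom{r+2d}r+r+1.
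\end{equation}
This number is positive if $d\ge2$ and $(r,d)\ne(1,2)$. The KKT solution mapping is then not locally upper Lipschitz at the origin for any KKT point.
\end{itemize}
\end{theorem}
\begin{proof}
{\bf(a)} Put $Q_V:=\{(p,u)\in Q\ |\ p\in\Sigma(V)\}$, a nonempty convex set. We prove by induction on $j=\dim V$ that
\begin{equation}\label{dimQ}
 \dim Q_V\ge j(j+1)/2.
\end{equation}
This is trivial for $j=0$. Let $j\ge1$. For $a\in T$ put $V_a:=\{v\in V\ |\ v(a)=0\}$, and let $P_a$ be the orthogonal projector onto $\bigcap_{w\in Q_{V_a}}\ker\cA(w)$. We first note that
\begin{equation}\label{detect}
 w=(p,u)\in Q,\ \ p(a)>0\quad\Longrightarrow\quad P_a\cA(w)P_a\ne0.
\end{equation}
Indeed, by averaging there is $w_0\in Q_{V_a}$ such that $\ker\cA(w_0)$ is the range of $P_a$. If $P_a\cA(w)P_a=0$, then $\cA(w)P_a=0$, and so $w_0+\varepsilon(w_0-w)\in Q$ for small $\varepsilon>0$. The polynomial part of this point is negative at $a$, which is impossible.

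On an open ball contained in $T$ the mapping $a\mapsto P_a$ is semialgebraic. So it is analytic on a smaller open ball $T'$. Choose $b_1,\ldots,b_j\in T'$ and a basis $v_1,\ldots,v_j$ of $V$ with $v_i(b_i)=1$ and $v_i(b_l)=0$ for $l\ne i$. Choose $w_i\in Q$ above $v_i^2$, and put $M_i:=\cA(w_i)$. Then $P_{b_l}M_i=0$ for $l\ne i$, while $P_{b_i}M_iP_{b_i}\ne0$ by \eqref{detect}. By analyticity there is one point $a\in T'$ with
\[
 P_{b_i}M_iP_a\ne0\quad{\rm and}\quad v_i(a)\ne0\qquad(i=1,\ldots,j).
\]
Multiplication by $P_{b_i}$ on the left shows that $M_1P_a,\ldots,M_jP_a$ are linearly independent. Thus the affine mapping $w\mapsto\cA(w)P_a$ vanishes on $Q_{V_a}$ and takes $j$ linearly independent values on $Q_V$. Hence $\dim Q_V\ge\dim Q_{V_a}+j$. Since $\dim V_a=j-1$, this proves \eqref{dimQ}.

Given $p$, choose $M\in{\rm Gram}(p)$ of maximal rank $j$, and let $V\subseteq\mathbb{P}_d$ correspond to its range. All Gram matrices of $p$ have their ranges in that of $M$. Therefore $p\in\ri\Sigma(V)$ and $\dim{\rm Gram}(p)=j(j+1)/2-\dim\Sigma(V)$. The fiber over $p$ meets $\ri Q_V$, so $\dim\cU(p)=\dim Q_V-\dim\Sigma(V)$. Now apply \eqref{dimQ}.

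\medskip\noindent
{\bf(b)} Put $F_a:=\{p\in C\ |\ p(a)=0\}$. Let $H$ be the set of linear functionals $\ell$ with $\ell\ge0$ on $C$ and $\ell(1)=1$. Evaluation at $a\in T$ is a point of $H$, and by the bipolar theorem the normal cone of $H$ at this point is $\R1-F_a$. For a proper convex function $\phi$, the union of the relative boundaries of all the sets $\partial\phi(\cdot)$ is null \cite{DL}. Apply this to the indicator function of $H$. It follows that, for almost every $f$ and all $a\in T$, the inclusion $f-f(a)\in C$ implies $f-f(a)\in\ri F_a$.

In this case the solution set is $\{f(a)\}\times\cU(f-f(a))$. Let $V:=\{v\in\mathbb{P}_d\ |\ v(a)=0\}$, so that $\Sigma(V)\subseteq F_a$ and $\dim V=\nu-1$. By Lemma \ref{lemface} and \eqref{dimQ},
\[
 \dim\cU(f-f(a))\ge\binom\nu2-\dim\Sigma(V).
\]
In coordinates $\xi$ centered at $a$, the span of $\Sigma(V)$ has as a basis the monomials of degrees $2,\ldots,2d$. This gives \eqref{dimsos}, which is the dimension of the space of quadratic relations among the monomials in $V$. Under the stated assumptions, one of the relations $\xi_1\cdot\xi_1^3=(\xi_1^2)^2$ and $\xi_1^2\cdot\xi_2^2=(\xi_1\xi_2)^2$ is available. The last assertion follows from Lemma \ref{lemKKT} applied to $C$.
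\end{proof}

\bigskip
\noindent
{\bf\large Appendix A}

\medskip
\noindent
The following lemma belongs to a family of prolongation results known in conformal geometry \cite{BCEG}. We give a direct proof. A subspace is called isotropic for a quadratic form if the form vanishes on it, and a plane is a two-dimensional subspace.

\begin{alemma}\label{conf}
Let $\theta$ be a nondegenerate quadratic form of signature $(m,n)$ with $m,n\ge3$. Let $E_0$ be an isotropic plane and $0\ne\omega_0\in E_0$. Let $\varphi$ be a function on a subset of the cone $\{\theta=0\}$. Assume that $\varphi$ is defined and analytic near $\omega_0$, and that it is defined and is a quadratic form on every isotropic plane near $E_0$. Then $\varphi$ agrees near $\omega_0$ with a quadratic form on $\R^{m+n}$.
\end{alemma}
\begin{proof}
Choose linear coordinates $(s,x,s')$ with $\theta=\chi(x)-ss'$ and $\omega_0=(1,0,0)$, where $\chi$ has signature $(m-1,n-1)$. Near $\omega_0$ the cone consists of multiples of the vectors $\omega(x):=(1,x,\chi(x))$. The plane $E_0$ is spanned by $\omega_0$ and a vector $(0,\eta_0,0)$ with $\eta_0\ne0$ and $\chi(\eta_0)=0$. Put $\psi(x):=\varphi(\omega(x))$.

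If $\chi(\eta)=0$, then $\tau\mapsto\omega(x+\tau\eta)$ is affine. For $(x,\eta)$ near $(0,\eta_0)$, this line spans an isotropic plane near $E_0$, so $\psi(x+\tau\eta)$ is a polynomial of degree at most two in $\tau$. Hence $D^3\psi(x)[\eta,\eta,\eta]=0$ for all $x$ near $0$ and all $\eta$ in a neighborhood $\mathcal{V}$ of $\eta_0$ in $\{\chi=0\}$. Differentiating in $x$ gives
\[
 D^j\psi(x)[\eta,\eta,\eta,\cdot,\ldots,\cdot]=0\qquad\forall\eta\in\mathcal{V},\ j\ge3.
\]
So the form $\psi_j(\eta):=D^j\psi(0)[\eta,\ldots,\eta]$ vanishes on $\mathcal{V}$ together with all its derivatives of order at most $j-3$. The polynomial $\chi$ is irreducible, and $\mathcal{V}$ is a piece of smooth hypersurface on which $\nabla\chi\ne0$. It follows that $\chi^{j-2}$ divides $\psi_j$. Comparing degrees, we see that $\psi_3$ is $\chi$ times a linear form, $\psi_4$ is a multiple of $\chi^2$, and $\psi_j=0$ for $j\ge5$. The Taylor series of $\psi$ is therefore a quadratic form in $(1,x,\chi(x))$. The conclusion follows because $\varphi$ is homogeneous of degree two.
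\end{proof}

\bigskip
\noindent
{\bf\large Appendix B}

\medskip
\noindent
{\bf The proof of Proposition \ref{rigid}.}
Take an interior point of $\Omega_Q$ that lies in $\Omega$, and move it by elements of $\mathbb{O}^m\times\mathbb{O}^n$ near the identity. By \eqref{equiv}, we see that $\cP_Q$ contains a nonempty open semialgebraic set $\cO$. Every $C_Y$ contains $0$, so $\cU(0)$ is a single point $u_0$. Let $v(X)$ be one coordinate of $\cU(g(X),X)-u_0$. It is a semialgebraic function on $\bigcup_{Y\in\cO}C_Y$. By Lemma \ref{lemface}, its restriction to each $C_Y$ extends to a linear function $v_Y$ on ${\rm span}\,C_Y$.

We show that, after shrinking $\cO$, there are $L\in\R^{m\times n}$ and $c\in\R$ with
\begin{equation}\label{goal}
 v_Y=\langle L+cY,\cdot\rangle\quad{\rm on}\ {\rm span}\,C_Y\qquad\forall Y\in\cO.
\end{equation}
Then $v(X)=\langle L,X\rangle+c\,g(X)$ on these cones, and treating the coordinates one after another proves the proposition. The argument has three steps.

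\medskip
\noindent
{\bf Step 1: the generators of the first kind in \eqref{span}.}
Let $\theta(a,b):=\|a\|^2-\|b\|^2$ on $\R^m\times\R^n$. Its isotropic subspaces of dimension $j$ are the sets $\{(U\xi,V\xi)\ |\ \xi\in\R^j\}$ with $U\in\mathbb{O}^{m\times j}$ and $V\in\mathbb{O}^{n\times j}$. The group $\mathbb{O}^m\times\mathbb{O}^n$ acts transitively on them. Hence, for $j=1,2$, those contained in some $\Gamma_Y$ with $Y\in\cO$ form an open set.

Put $\varphi(a,b):=v(ab^{\T})$ on $\bigcup_{Y\in\cO}\Gamma_Y$. Since $\varphi(U\xi,V\xi)=v_Y(U\xi\xi^{\T}V^{\T})$, this function is a quadratic form on each $\Gamma_Y$. Being semialgebraic, it is analytic near some nonzero $\omega_0\in\Gamma_{Y_0}$ with $Y_0\in\cO$. As $k\ge2$, there is a plane $E_0\subseteq\Gamma_{Y_0}$ through $\omega_0$. By Lemma \ref{conf}, $\varphi$ agrees near $\omega_0$ with a quadratic form
\[
 \Phi(a,b)=a^{\T}Pa+a^{\T}Lb+b^{\T}Rb,\qquad P\in\mathbb{S}^m,\ L\in\R^{m\times n},\ R\in\mathbb{S}^n.
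\]
For $Y$ near $Y_0$, the quadratic forms $\varphi$ and $\Phi$ agree on a nonempty open subset of $\Gamma_Y$, and hence on all of $\Gamma_Y$. Shrinking $\cO$, we obtain
\begin{equation}\label{first}
 v_Y(ab^{\T})=\Phi(a,b)\qquad\forall(a,b)\in\Gamma_Y,\ Y\in\cO.
\end{equation}

\noindent
{\bf Step 2: a frame identity.}
Fix $Y\in\cO$, put $\Pi_0:=YY^{\T}$, and let $W\in\R^{m\times n}$ satisfy $WW^{\T}=I$ and $\Pi_0W=Y$. Call a subspace of $\R^m$ admissible if it is the kernel of an orthogonal projector $\Pi$ of rank $k$ with $\Pi W\in\cO$. The admissible subspaces form an open neighborhood of $\ker Y^{\T}$ in the Grassmannian.

If $a$ is a unit vector in an admissible subspace $\ker\Pi$, then both $W$ and $W-aa^{\T}W$ belong to $C_{\Pi W}$. So we may define
\begin{equation}\label{rho}
 \rho(a):=\Phi(a,W^{\T}a)-v(W)+v(W-aa^{\T}W)=\Phi(a,W^{\T}a)-v_{\Pi W}(aa^{\T}W).
\end{equation}
The first expression shows that $\rho(a)$ does not depend on $\Pi$. Let $a_1,\ldots,a_m$ be an orthonormal basis whose last $m-k$ vectors span $\ker\Pi$. Apply $v_{\Pi W}$ to $W=\sum_ia_ia_i^{\T}W$, using \eqref{first} for $i\le k$ and \eqref{rho} for $i>k$. This gives
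\begin{equation}\label{frame}
 \sum_{i=k+1}^m\rho(a_i)=\sum_{i=1}^m\Phi(a_i,W^{\T}a_i)-v(W).
\end{equation}
The sum on the right is the trace of a fixed quadratic form. Thus $\rho$ has the same sum over every orthonormal basis of every admissible subspace. This is a local analogue of Gleason's frame functions \cite{Gle}.

We claim that $\rho$ is constant on the unit sphere of $\ker Y^{\T}$. Let $a_0$ be a point of this sphere, and complete it to an orthonormal basis $a_0,f_2,\ldots,f_{m-k}$ of $\ker Y^{\T}$. Take a unit vector $f_0$ in the range of $\Pi_0$ and put $a_*:=a_0\cos\tau+f_0\sin\tau$. Here $\tau>0$ is so small that $a_*,f_2,\ldots,f_{m-k}$ span an admissible subspace. For a unit vector $a$ near $a_0$, project $f_2,\ldots,f_{m-k}$ onto $\{a,a_*\}^\perp$ and orthonormalize them. Since $a_0$ and $a_*$ are linearly independent, the resulting vectors $f_i(a)$ tend to $f_i$ as $a\to a_0$. So, for $a$ near $a_0$, both
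\[
 a,f_2(a),\ldots,f_{m-k}(a)\qquad{\rm and}\qquad a_*,f_2(a),\ldots,f_{m-k}(a)
\]
are orthonormal bases of admissible subspaces. By \eqref{frame}, $\rho(a)=\rho(a_*)$. Hence $\rho$ is constant near $a_0$. The sphere is connected because $m-k\ge2$, and the claim follows.

\medskip
\noindent
{\bf Step 3: the generators of the second kind in \eqref{span}.}
Let $Y\in\cO$. Take orthonormal $a,a'\in\ker Y^{\T}$ and orthonormal $b,b'\in\ker Y$. Since $m\le n$, there is a matrix $W$ as in Step 2 with $W^{\T}a=b$ and $W^{\T}a'=b'$. The equality $\rho(a)=\rho(a')$ reads
\begin{equation}\label{pair}
 \Phi(a,b)-v_Y(ab^{\T})=\Phi(a',b')-v_Y(a'b'^{\T}).
\end{equation}
The same equality holds with $-b$ in place of $b$. Subtracting the two yields
\begin{equation}\label{second}
 v_Y(ab^{\T})=a^{\T}Lb\qquad\forall a\in\ker Y^{\T},\ b\in\ker Y.
\end{equation}
Thus \eqref{pair} reduces to $a^{\T}Pa+b^{\T}Rb=a'^{\T}Pa'+b'^{\T}Rb'$. This also holds with $b$ and $b'$ exchanged, so
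\[
 a^{\T}Pa=a'^{\T}Pa'\quad{\rm and}\quad b^{\T}Rb=b'^{\T}Rb'.
\]
As $Y$ ranges over $\cO$, the pairs $(a,a')$ fill an open subset of the connected analytic manifold $\mathbb{O}^{m\times2}$. Hence the first equality holds for all orthonormal pairs. Taking eigenvectors of $P$ gives $P=c_1I$. In the same way $R=c_2I$. Put $c:=c_1+c_2$. For $(a,b)\in\Gamma_Y$ we have $\langle Y,ab^{\T}\rangle=\|a\|^2=\|b\|^2$, while $\langle Y,ab^{\T}\rangle=0$ for the pairs in \eqref{second}. So \eqref{first} and \eqref{second} say that \eqref{goal} holds on all the generators in \eqref{span}. \hfill$\Box$

\bigskip
\noindent
{\bf The case of $\widehat K$.}
Replace $\cP$ by the set of orthogonal projectors $\Pi$ of rank $k$, on which $\mathbb{O}^m$ acts transitively. Let $C_\Pi$ be the convex cone of symmetric matrices that commute with $\Pi$ and whose eigenvalues on the range of $\Pi$ are not smaller than those on its kernel. Then $\widehat g=\langle\Pi,\cdot\rangle$ on $C_\Pi$, and each $X$ with $\lambda_k(X)>\lambda_{k+1}(X)$ lies in the relative interior of one such cone. The span of $C_\Pi$ is generated by the matrices $aa^{\T}$ with $a$ in the range or in the kernel of $\Pi$. Define $\cO$, $v$ and $v_\Pi$ as above.

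The function $\varphi(a):=v(aa^{\T})$ is a quadratic form on the range of each $\Pi\in\cO$, and hence on an open set of planes. Near a nonzero point where $\varphi$ is analytic, the cubic form $D^3\varphi(a)[\eta,\eta,\eta]$ therefore vanishes for an open set of directions $\eta$. So $D^3\varphi=0$ there, and by homogeneity $\varphi(a)=a^{\T}Pa$ for some $P\in\mathbb{S}^m$. After shrinking $\cO$, this holds on the range of every $\Pi\in\cO$.

Step 2 now applies with $W=I$ and with $a^{\T}Pa$ in place of $\Phi(a,W^{\T}a)$. It gives $v_\Pi(aa^{\T})=a^{\T}Pa-c$ for unit vectors $a\in\ker\Pi$. By \eqref{frame}, the constant $c=(\tr P-v(I))/(m-k)$ does not depend on $\Pi$. Therefore $v(X)=\langle P-cI,X\rangle+c\,\widehat g(X)$ on $C_\Pi$ for every $\Pi\in\cO$. \hfill$\Box$

\noindent
{\small Correction to \cite{Ali}: the citation should read SIAM J. Optim. 5 (1995), 13--51.}

\end{document}
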